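# The Price of an Unknown Channel in Quantized MIMO Systems with Long Coherence Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint channel-and-data (JCD) estimation recovers much of the rate that a quantized MIMO receiver loses by not knowing the channel. This paper determines the loss that no scheme can recover. We consider Rayleigh block fading with $K\ge2$ transmit antennas, $N\ge K+\sqrt N$ receive antennas, symmetric $\mathsf B$-bit ADCs and input vectors of constant energy. The antenna numbers are fixed, the block length $T$ grows, and the SNR is proportional to $T^{2\gamma}$. For every $\gamma\ne1-\frac1{2K}$, the smallest loss per block is $(\kappa+o(1))\log T$ with an explicit $\kappa$. At fixed SNR, $\kappa=K^2/2$. For $\gamma>0$, a further term proportional to $N$ is unavoidable. Normalized Gaussian symbols attain $\kappa$ when $\gamma<1-\frac1{2K}$. Beyond this point $\kappa$ drops by $N/2$, these symbols no longer attain it, and a finite vector constellation does. Without noise, the best pilot-only scheme loses $T^{(2K-1)/(4K-1)}$ per block up to a logarithmic factor, which is polynomially less than the usual $\sqrt T$.

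## I. Introduction

Low-precision analog-to-digital converters (ADCs) make large antenna arrays affordable, but they also make the channel hard to learn. Wen, Jin, Wong, Wang and Wu [1] proposed JCD estimation for such systems (see also [2]). Using the replica method and simulations with i.i.d. pilots and data, they found that it clearly outperforms pilot-only estimation and comes close to a receiver with perfect channel state information (CSI). This raises two questions. How small can the remaining gap be made by any signalling and any receiver? And how well can a pilot-only scheme do if it is designed for the quantizer?

For unquantized channels, training is analyzed in [3], the high-SNR capacity at fixed $T$ in [4], [5], and i.i.d. Gaussian inputs in [6]. Jindal, Lozano and Marzetta [7] compare achievable rates that lose order $\log T$ per block with joint processing and order $\sqrt T$ with separate processing. With one-bit ADCs, the single-antenna capacity is known [8] and is attained by joint processing [9]. Training-based bounds for large quantized systems appear in [10]. The closest work is that of Yang and Combes [11], who study the noncoherent one-bit capacity as $N\to\infty$ with $T\le K$. We know of no matching upper and lower bounds on the loss of a quantized MIMO channel with long blocks.

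In this paper we give such bounds for constant-energy inputs, with $N$ and $K$ fixed. Proposition 1 identifies the coefficient of $\log T$ for the best JCD scheme when $N\ge K+\sqrt N$, except at the critical scaling $\mathrm{SNR}\asymp T^{2-1/K}$, where the coefficient jumps. Proposition 2 identifies the exponent for the best pilot-only scheme without noise. This limit differs from the proportional limit of [1], and the replica formulas there are neither used nor tested.

Several ideas are borrowed. The chain-rule decomposition of the rate is used in [6], [7]. Counting $\frac12\log T$ per regular parameter follows [12], and our lower bound on channel information starts from an inequality of Haussler and Opper [13]. The different high-SNR scalings of radial and angular Fisher information appear in [11]. The exponent $1-\frac1{2K}$ comes from discrepancy theory on spheres [14], [15], which Bilyk and Lacey [16] linked to one-bit sensing. From that theory we take jittered sampling, the squared-arcsine energy [16], and its expansion into nonnegative Welch-type terms (cf. [17], [18]). Sending the whole constellation as pilots is done in [19]. The main new step is a converse for arbitrary inputs: an input that nearly achieves the coherent capacity must put many symbols close to the ADC thresholds, and the outputs then spend a fixed amount of their entropy on describing the channel.

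## II. System Model

We use the model of [1], with the factor $1/\sqrt K$ absorbed into the input:
$$\widetilde{\mathbf Y}=\mathsf Q_c(\mathbf H\mathbf X+\mathbf W).$$
Here $\mathbf H\in\mathbb C^{N\times K}$ and $\mathbf W\in\mathbb C^{N\times T}$ have i.i.d. $\mathcal N_{\mathbb C}(0,1)$ and $\mathcal N_{\mathbb C}(0,\sigma_w^2)$ entries, and $\mathbf H,\mathbf X,\mathbf W$ are independent. Throughout, $N,K\ge2$ are fixed and
$$\sigma_w=\sigma_0T^{-\gamma},\qquad \sigma_0>0,\quad\gamma\in[0,\infty].$$
Thus $\gamma=0$ means fixed SNR, and $\gamma=\infty$ means $\sigma_w=0$.

The map $\mathsf Q_c$ applies a $\mathsf B$-bit quantizer $\mathsf Q$ to each real and imaginary part. Its $2^{\mathsf B}-1$ thresholds are fixed and symmetric about zero, as for the uniform quantizer of [1]. Let $\rho$ be the smallest positive threshold, with $\rho=\infty$ if $\mathsf B=1$.

Every column of $\mathbf X$ lies on the unit sphere $\mathbb S$ of $\mathbb C^K$. This covers QPSK pilots and data of equal power. For noise-free one-bit ADCs it only excludes the zero vector, since amplitudes are then invisible. We write $\nu$ for the uniform law on $\mathbb S$, that is, the law of a normalized Gaussian vector. The transmit antennas may cooperate. Our lower bounds on the loss therefore also hold for separate users, whereas our constructions use cooperation.

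A row $\mathbf h$ of $\mathbf H$ is *strong* if $\|\mathbf h\|>\rho$ and *weak* otherwise. Without noise, a weak antenna only produces signs. Put
$$\lambda=\Pr\{\|\mathbf h\|>\rho\},$$
so that $\lambda=0$ for one-bit ADCs.

## III. JCD and Pilot-Only Rates

Rates are in nats. Let $\mathcal Y$ be the finite output alphabet of one channel use and $W_{\mathbf H}(y|x)$ the transition law. For a law $\mu$ on $\mathbb S$, define
$$p_{\mu,\mathbf H}=\int W_{\mathbf H}(\cdot|x)\,d\mu(x),\qquad p_{\mathbf H}=p_{\nu,\mathbf H},\qquad D(\mu)=\mathsf E\,\mathrm{KL}(p_{\mu,\mathbf H}\|p_{\mathbf H}).$$
The law $p_{\mathbf H}$ depends only on $\mathbf H\mathbf H^\dagger$, and the joint law of $(\mathbf H\mathbf H^\dagger,\mathbf Hx)$ is the same for all $x\in\mathbb S$. Hence
$$C_{\rm csi}=\mathsf E\,\mathrm{KL}(W_{\mathbf H}(\cdot|x)\|p_{\mathbf H})\tag{1}$$
does not depend on $x$, and an input $x\sim\mu$ has
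$$I(x;y|\mathbf H)=C_{\rm csi}-D(\mu).\tag{2}$$
So $C_{\rm csi}$ is the capacity with perfect CSI at the receiver.

With coding over independent blocks, the best rate per block without CSI is $\sup I(\mathbf X;\widetilde{\mathbf Y})$. This bounds every choice of pilots, data and JCD receiver. The smallest loss is therefore
$$L_{\rm opt}=TC_{\rm csi}-\sup I(\mathbf X;\widetilde{\mathbf Y}).$$
Let $L_{\rm iso}$ be the same difference for i.i.d. columns with law $\nu$. It is the loss of the best receiver under the constant-energy version of the Gaussian signalling in [1].

A pilot-only scheme sends $T_1$ fixed pilots, with outputs $\widetilde{\mathbf Y}_1$, followed by i.i.d. data with some law $\mu$. Each data vector is demodulated from its own output and $\widetilde{\mathbf Y}_1$. The smallest loss of such a scheme is
$$L_{\rm pil}=TC_{\rm csi}-\sup\,(T-T_1)\,I(x;y|\widetilde{\mathbf Y}_1),$$
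where the supremum is over $T_1$, the pilots and $\mu$. No particular channel estimator is imposed.

## IV. Performance Analysis

Define $\gamma_*=1-\frac1{2K}$ and
$$\kappa(\gamma)=\frac{K^2}2+N\Big[(K-1+\lambda)\min\{\gamma,1\}+(1-\lambda)\min\{2\gamma,\tfrac12\}\Big],$$
$$\kappa_*=\frac{K^2}2+N\,\frac{(K-1)(2K-1+\lambda)}{2K}=\kappa(\gamma_*)-\frac N2 .$$

**Proposition 1.** *Let $N\ge K+\sqrt N$. As $T\to\infty$, we have $L_{\rm iso}/\log T\to\kappa(\gamma)$ for every $\gamma\in[0,\infty]$, and*
$$\frac{L_{\rm opt}}{\log T}\to\begin{cases}\kappa(\gamma),&0\le\gamma<\gamma_*,\\ \kappa_*,&\gamma_*<\gamma\le\infty.\end{cases}$$
*For $\gamma>\gamma_*$, the limit is attained by i.i.d. symbols from a constellation of at most $T^{\gamma_*+o(1)}$ points. The resulting formula for $\lim(L_{\rm iso}-L_{\rm opt})/\log T$ holds for all $N\ge2$.*

*Proof:* See Appendix A.

At fixed SNR, the coefficient $K^2/2$ depends on neither $N$ nor the resolution. It counts the $K^2$ parameters of the unitary rotation of $\mathbf H$ that the output statistics do not reveal. When the SNR grows, the outputs depend on $\mathbf H$ at a finer scale than those statistics resolve. Every receive antenna then adds to the loss.

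The jump has a simple explanation. A well-spread constellation of $M$ points costs about $TM^{-1/\gamma_*}$ in coherent rate per block, so $M$ must be about $T^{\gamma_*}$ or more. If $M\sigma_w\ll1$, typically no point falls within the noise width of a threshold. Repeated points then reveal nothing further about $\mathbf H$. The two requirements are compatible when $\gamma>\gamma_*$.

**Proposition 2.** *Let $N,K\ge2$ and $\sigma_w=0$. There are constants $c,C>0$ such that, for large $T$,*
$$c\,T^{\frac{2K-1}{4K-1}}\le L_{\rm pil}\le C\,T^{\frac{2K-1}{4K-1}}(\log T)^{2K+1}.$$
*If the data law is $\nu$, every choice of pilots loses at least $c\sqrt T$.*

*Proof:* See Appendix B.

Thus, without noise, designing the pilots and data together improves the pilot-only scheme by a power of $T$. Its loss nevertheless stays polynomial.

## V. Numerical Results

The table evaluates the formulas for one-bit ADCs. The last row uses the antenna numbers of [1]. These are limiting coefficients, not predictions for the block length simulated there.

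| $(K,N)$ | $\gamma_*$ | $\kappa(0)$ | $\kappa(1/2)$ | $\kappa(\gamma_*)$ | $\kappa_*$ | $\kappa(\infty)$ | pilot-only exponent |
|---|---|---|---|---|---|---|---|
| $(2,4)$ | 3/4 | 2 | 6 | 7 | 5 | 8 | 3/7 |
| $(4,16)$ | 7/8 | 8 | 40 | 58 | 50 | 64 | 7/15 |
| $(50,200)$ | 99/100 | 1250 | 6250 | 11052 | 10952 | 11150 | 99/199 |

Without noise, optimal signalling removes exactly a fraction $1/K$ of the term proportional to $N$. The gain over Gaussian signalling is therefore substantial for few transmit antennas and small for many.

## VI. Conclusion

For fixed antenna numbers with $N\ge K+\sqrt N$ and constant-energy inputs, we have found the leading term of the loss of the best JCD scheme. We have also found the exponent of the best noise-free pilot-only scheme. The critical case $\gamma=\gamma_*$, average power constraints, and error terms uniform in $N$ and $K$ are not covered.

## Appendix A: Proof of Proposition 1

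Put $n=2K-1\ge3$, so that $\gamma_*=n/(n+1)$, and put $s=\sigma_w/\sqrt2$. We identify $\mathbb C^K$ with $\mathbb R^{2K}$ and write $\langle\cdot,\cdot\rangle$ for the real inner product. A row $\mathbf h$ corresponds bijectively to $g\sim\mathcal N(0,\mathbf I/2)$ through $\mathrm{Re}(\mathbf hx)=\langle g,x\rangle$.

Let $P_a$ be the law of $\mathsf Q(a+sw)$ with $w\sim\mathcal N(0,1)$, and let $\mathrm{Ent}$ denote entropy. Positive constants $c,C$ do not depend on $T$, and $c_g,C_g$ may also depend on $g$. Set
$$\omega(\gamma)=K+(K-1+\lambda)\min\{\gamma,1\},\qquad\omega_*=(n+\lambda)\gamma_* .$$

### A. Reduction to one receive antenna

For a deterministic $\mathbf X$, let $\mu_{\mathbf X}$ be the empirical law of its columns. Let $J(\mathbf X)$ be the mutual information between one row of $\mathbf H$ and the corresponding row of $\widetilde{\mathbf Y}$. Define $V=\lfloor\sqrt{Tp_{\mathbf H}}\rfloor\in\mathbb Z^{\mathcal Y}$ coordinatewise, and put $b_T=\mathrm{Ent}(V)$.

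**Lemma 1.** *Every input law satisfies*
$$TC_{\rm csi}-I(\mathbf X;\widetilde{\mathbf Y})\ge\mathsf E\big[NJ(\mathbf X)+\tfrac T2D(\mu_{\mathbf X})\big]-b_T-C.\tag{3}$$
*For i.i.d. columns with law $\mu$,*
$$TC_{\rm csi}-I(\mathbf X;\widetilde{\mathbf Y})\le N\,\mathsf EJ(\mathbf X)+2TD(\mu)-b_T+C.\tag{4}$$

*Proof.* Let $Z$ be the empirical law of the output columns $y_1,\dots,y_T$. Put $V'=\lfloor\sqrt{TZ}\rfloor$ and $\Delta=T\,\mathsf E\,\mathrm{KL}(Z\|p_{\mathbf H})$. Since $\|\sqrt Z-\sqrt p\|^2\le\mathrm{KL}(Z\|p)$, we have $\mathsf E\|V-V'\|^2\le2\Delta+2|\mathcal Y|$. Comparison with the law proportional to $e^{-\|v\|^2/4}$ on $\mathbb Z^{\mathcal Y}$ gives
$$\mathrm{Ent}(V-V')\le\Delta/2+C.\tag{5}$$

Let $q'_y=(V'_y+1)^2/T$, and let $q$ be its normalization. From $\log u\le u-1$,
$$\mathrm{KL}(Z\|q)\le\sum_y(q'_y-Z_y)^2/q'_y\le4|\mathcal Y|/T.$$
Coding the outputs with $q^{\otimes T}$ therefore gives
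$$\mathrm{Ent}(\widetilde{\mathbf Y}|V')\le T\,\mathsf E\Big[-\sum_yZ_y\log Z_y\Big]+C=-\sum_t\mathsf E\log p_{\mathbf H}(y_t)-\Delta+C.$$
Also $\mathrm{Ent}(V')\le b_T+\Delta/2+C$ by (5). The rows are independent given $\mathbf X$, so
$$\mathrm{Ent}(\widetilde{\mathbf Y}|\mathbf X)=-\sum_t\mathsf E\log W_{\mathbf H}(y_t|x_t)+N\,\mathsf EJ(\mathbf X).$$
Subtract and use (1). Since $\mathsf E[Z|\mathbf X,\mathbf H]=p_{\mu_{\mathbf X},\mathbf H}$, Jensen's inequality gives $\Delta\ge T\,\mathsf ED(\mu_{\mathbf X})$. This proves (3).

For (4), the chain rule and (2) give
$$I(\mathbf X;\widetilde{\mathbf Y})=T(C_{\rm csi}-D(\mu))-N\,\mathsf EJ(\mathbf X)+I(\mathbf H;\widetilde{\mathbf Y}).$$
By (5), $I(\mathbf H;\widetilde{\mathbf Y})\ge I(V;V')\ge b_T-\Delta/2-C$. Finally, bounding $\mathrm{KL}$ by $\chi^2$,
$$\Delta=T\,\mathsf E\,\mathrm{KL}(Z\|p_{\mu,\mathbf H})+TD(\mu)\le|\mathcal Y|+TD(\mu).\qquad∎$$

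### B. Good inputs populate thin slabs

Let $\bar\mu$ be the symmetrization of $\mu$ under $x\mapsto-x$. A sequence of possibly random laws $\mu_T$, independent of $\mathbf H$, is *spread at scale* $\eta=\eta_T\to0$ if $\bar\mu_T\to\nu$ weakly in probability and, uniformly in $u\ge\eta$,
$$\mathsf E\,\bar\mu_T^{\otimes2}\{\|x-x'\|\le u\}\le Cu^n+o(\eta).\tag{6}$$
The empirical law of $T$ i.i.d. samples from $\nu$ is spread whenever $T\eta\to\infty$, because the left side is then at most $Cu^n+1/T$.

**Lemma 2.** *Let $\mu_T$ be deterministic. If $D(\mu_T)\to0$, then $\bar\mu_T\to\nu$. If $\eta\to0$, $s=O(\eta)$ and $D(\mu_T)=o(\eta^{(n+1)/n})$, then $\mu_T$ is spread at scale $\eta$.*

*Proof.* Write $D=D(\mu_T)$. Apply Pinsker's inequality to the product of the signs of the real outputs of antennas 1 and 2. Averaging over these two independent rows with the Gaussian arcsine law gives
$$2D\ge\frac4{\pi^2}\iint\arcsin^2\!\Big(\frac{\langle x,x'\rangle}{1+\sigma_w^2}\Big)\,d(\mu_T-\nu)^{\otimes2}.$$
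We have $\arcsin^2t=\sum_{k\ge1}c_kt^{2k}$, where $c_k=4^k/\big(2k^2\binom{2k}k\big)\ge ck^{-3/2}$. Put
$$A_k=\iint\langle x,x'\rangle^{2k}d\mu_T^{\otimes2},\qquad w_k=\int\langle x,x'\rangle^{2k}d\nu(x')\le Ck^{-n/2}.$$
Then $A_k-w_k=\|\int x^{\otimes2k}d(\mu_T-\nu)\|^2\ge0$, and
$$\sum_kk^{-3/2}(1+\sigma_w^2)^{-2k}(A_k-w_k)\le CD.$$
So $D\to0$ forces all even moments to converge, which proves the first claim.

For $1\le m\le\eta^{-2}$, keep only the terms with $m/2\le k\le m$. For these, $(1+\sigma_w^2)^{-2k}\ge c$ and $A_k\ge A_m$. Hence $A_m\le C(m^{-n/2}+m^{1/2}D)$.

Given $u\in[\eta,1]$, take $m=\lfloor u^{-2}\rfloor$. Then $\|x-x'\|\le u$ implies $\langle x,x'\rangle^{2m}\ge1/4$, so the left side of (6) is at most $C(u^n+D/u)$. This is $O(u^n)$ when $u\ge u_0:=D^{1/(n+1)}$. For $\eta\le u<u_0$, monotonicity in $u$ gives the bound $Cu_0^n=o(\eta)$. ∎

We use two kinds of *admissible* triples $(r,v,t)$:

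- $g$ is weak, $r=0$, $v\perp g$ and $t\in\mathbb R$;
- $g$ is strong, $r=\rho$, $v\in\mathbb R^{2K}$ and $t=0$.

In both cases put $z=z(x)=(\langle g,x\rangle-r)/\eta$.

**Lemma 3.** *Let $\mu_T$ be spread at scale $\eta$. There is $c_g>0$ such that, with probability tending to one, all admissible triples satisfy*
$$\int_{|z|\le2}(\langle v,x\rangle+tz)^2\,d\bar\mu_T\ge c_g\eta\,(\|v\|^2+t^2),\tag{7}$$
$$\bar\mu_T\big\{1\le|z|\le2,\ \mathrm{sgn}(z)\langle v,x\rangle\le-c_g\|v\|\big\}\ge c_g\eta.\tag{8}$$

*Proof.* Fix $r$. For a continuous $\varphi$ on $\mathbb S\times[-2,2]$, put
$$m_T(\varphi)=\eta^{-1}\int_{|z|\le2}\varphi(x,z(x))\,d\bar\mu_T .$$
With $\nu$ in place of $\bar\mu_T$, this converges for almost every $g$ to
$$m(\varphi)=\int_{-2}^2\int\varphi(x,z)\,d\nu_{g,r}(x)\,dz.$$
Here $\nu_{g,r}$ is the uniform law on the section $\{x\in\mathbb S:\langle g,x\rangle=r\}$, multiplied by the density of $\langle g,x\rangle$ at $r$ under $\nu$.

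The error caused by this replacement has second moment $\mathsf E\iint k_\eta\,d(\bar\mu_T-\nu)^{\otimes2}$, where
$$k_\eta(x,x')=\eta^{-2}\,\mathsf E_g\big[\varphi(x,z(x))\varphi(x',z(x'));\ |z(x)|,|z(x')|\le2\big].$$
Let $\delta=\min_\pm\|x\pm x'\|$. The univariate and bivariate Gaussian densities give $|k_\eta|\le C/(\eta+\delta)$. They also show that $k_\eta$ converges uniformly to a continuous function on $\{\delta\ge\xi/2\}$, for each $\xi>0$.

Split $k_\eta$ by a continuous cutoff between $\delta=\xi/2$ and $\delta=\xi$. The far part tends to zero by weak convergence. The near part is at most $C\xi^{n-1}+o(1)$. For $\bar\mu_T^{\otimes2}$, this follows by summing (6) over the scales $u=2^j\eta$. For the terms containing $\nu$, it follows by direct integration. Letting $\xi\to0$ shows that $m_T(\varphi)\to m(\varphi)$ in probability. By a finite net and the case $\varphi=1$, the convergence is uniform over compact families of $\varphi$.

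The section spans $g^\perp$ when $r=0$, and it spans $\mathbb R^{2K}$ when $0<r<\|g\|$. So $m((\langle v,x\rangle+tz)^2)$ is positive definite on admissible $(v,t)$, which gives (7).

For (8), take $\|v\|=1$ and $\varphi_v=(|z|-1)_+(-\mathrm{sgn}(z)\langle v,x\rangle)_+$. Then $m(\varphi_v)=\frac12\int|\langle v,x\rangle|\,d\nu_{g,r}$ is bounded below over admissible unit $v$. Points outside the set in (8) contribute at most $c_gm_T(1)$ to $m_T(\varphi_v)$, and $\varphi_v\le1$. Taking $c_g$ small proves (8). ∎

### C. Information about one row

**Lemma 4.** *Let $\mathbf X$ be a possibly random input for each $T$.*

*(a) Suppose that $\gamma=0$ and $\bar\mu_{\mathbf X}\to\nu$ in probability, or that $0<\gamma<1$ and $\mu_{\mathbf X}$ is spread at scale $s$. Then $\mathsf EJ(\mathbf X)\ge(\omega(\gamma)-o(1))\log T$.*

*(b) Suppose that $0<\theta<\min\{\gamma,1\}$ and $\mu_{\mathbf X}$ is spread at scale $\eta=T^{-\theta}$. Then $\mathsf EJ(\mathbf X)\ge((n+\lambda)\theta-o(1))\log T$.*

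*Proof.* Fix $\mathbf X$, and let $\Pi_g$ be the law of the output row. Put $\mathrm{BC}(g,g')=\sum\sqrt{\Pi_g\Pi_{g'}}$, where $g'$ is an independent copy of $g$. Apply the Donsker–Varadhan inequality to the posterior of $g$ with the test function $\frac12\log\Pi_g$, and then Jensen's inequality. This gives the bound of [13]:
$$J(\mathbf X)\ge\mathsf E_g\big[-\log\mathsf E_{g'}\mathrm{BC}(g,g')\big].$$
The bracket is nonnegative. By Fatou's lemma, it suffices to bound it on events of probability tending to one.

Discarding the imaginary outputs and using the symmetry of $\mathsf Q$, we have almost surely
$$\mathrm{BC}(g,g')\le\exp\Big(-T\int\psi(\langle g,x\rangle,\langle g',x\rangle)\,d\bar\mu_{\mathbf X}\Big),$$
where $\psi(a,a')=1-\sum\sqrt{P_aP_{a'}}\ge\frac12\mathrm{TV}(P_a,P_{a'})^2$.

(a) Let $\gamma=0$. The zero threshold gives $\psi(a,a')\ge c_g\min\{1,(a-a')^2\}$ for $|a|\le\|g\|$. Convergence of second moments then gives $\mathrm{BC}\le\exp(-c_gT\min\{1,\|g-g'\|^2\})$. Hence $\mathsf E_{g'}\mathrm{BC}\le C_gT^{-K}$, as required.

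Let $0<\gamma<1$. If $a$ is within $2s$ of a threshold, then $\psi(a,a')\ge c\min\{1,(a-a')^2/s^2\}$. Write $g'-g=v+tg$ with $(v,t)$ admissible. With $\eta=s$, we have $(a'-a)/s=\langle v/s,x\rangle+tz$. Since $x$ and $z$ are bounded, (7) yields
$$\mathrm{BC}\le\exp\big(-c_gTs\min\{1,\|v\|^2/s^2+t^2\}\big).$$
Here $Ts$ grows polynomially. Integrating over $g'$ gives
$$\mathsf E_{g'}\mathrm{BC}\le\begin{cases}C_g(s/T)^K,&g\text{ strong},\\ C_g(s/T)^{n/2}(Ts)^{-1/2},&g\text{ weak}.\end{cases}$$
The exponents of $1/T$ are $K+K\gamma$ and $K+(K-1)\gamma$. Their average with weights $\lambda$ and $1-\lambda$ is $\omega(\gamma)$.

(b) For strong $g$, write $g'=g+v$ and suppose that $\|v\|\ge3\eta/c_g$. For weak $g$, write $g'=tg+v$ with $v\perp g$, and suppose that
$$\|v\|\ge(2|t|+1)\eta/c_g.\tag{9}$$
On the set in (8), the numbers $\langle g,x\rangle$ and $\langle g',x\rangle$ then lie on opposite sides of $r$, each at distance at least $\eta$. Since $s=o(\eta)$, we have $\psi\ge1/2$ there, and $\mathrm{BC}\le e^{-c_gT\eta/2}$. The excluded $g'$ have probability at most $C_g\eta^{n+1}$ in the strong case and $C_g\eta^n$ in the weak case. Averaging the exponents gives $(n+\lambda)\theta$. ∎

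**Lemma 5.** *The following bounds hold uniformly in $\mathbf X$.*

*(a) If $\gamma\le1$, then $J(\mathbf X)\le(\omega(\gamma)+o(1))\log T$.*

*(b) If $\mathbf X$ has at most $M=T^{\theta+o(1)}$ distinct columns and $0<\theta<\gamma$, then $J(\mathbf X)\le((n+\lambda)\theta+o(1))\log T$.*

*Proof.* Let $a_1,\dots,a_{2T}$ be the noise-free real ADC inputs of the antenna. Each has law $\mathcal N(0,1/2)$. For any discrete function $\bar{\mathbf h}$ of $\mathbf h$ and any laws $q_i$ determined by $\bar{\mathbf h}$,
$$J(\mathbf X)\le\mathrm{Ent}(\bar{\mathbf h})+\sum_i\mathsf E\,\mathrm{KL}(P_{a_i}\|q_i).\tag{10}$$
We also use $\mathrm{KL}(P_a\|P_{a'})\le(a-a')^2/(2s^2)$. Put $\ell=\log T$, and call $a_i$ *near* if it is within $2s\ell$ of a threshold. This has probability $O(s\ell)$.

(a) For $\gamma=0$, round $\mathbf h$ to a grid of mesh $T^{-1/2}$. Take $q_i=P_{\bar a_i}$, where $\bar a_i$ is computed from $\bar{\mathbf h}$. Then (10) is $K\log T+O(1)$.

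For $0<\gamma\le1$, put $\epsilon=\sqrt{s/T}/\ell^2=o(s)$ and fix $\xi>0$. Let $\mathcal A$ be the event $\xi\le\|\mathbf h\|\le\min\{\rho-\xi,1/\xi\}$. On $\mathcal A$, round the direction of $\mathbf h$ to precision $\epsilon$ and its norm to precision $\epsilon/s$. Off $\mathcal A$, round $\mathbf h$ to precision $\epsilon$. With constants depending on $\xi$,
$$\mathrm{Ent}(\bar{\mathbf h})\le2K\log(1/\epsilon)-\Pr(\mathcal A)\log(1/s)+C.$$

Let $q_i$ be $P_{\bar a_i}$ mixed with the uniform law, the latter with weight $1/T$. The error $|a_i-\bar a_i|$ is at most $C\epsilon(1+|a_i|/s)$ on $\mathcal A$ and at most $\epsilon$ off $\mathcal A$. On $\mathcal A$, only the zero threshold can be near once $T$ is large.

If $a_i$ is near, then $|a_i-\bar a_i|\le C\epsilon\ell$, and the divergence is at most $C\epsilon^2\ell^2/s^2+2/T$. These terms contribute $O(T\epsilon^2\ell^3/s+1)=O(1)$ to (10).

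If $a_i$ is not near, then $a_i$ and $\bar a_i$ lie in the same bin, at least $s\ell$ from its ends. Both $P_{a_i}$ and $P_{\bar a_i}$ give this bin mass $1-O(T^{-2})$, so the divergence is $O(1/T)$.

Let $T\to\infty$ and then $\xi\to0$. The coefficient of $\log T$ tends to $K(1+\gamma)-(1-\lambda)\gamma=\omega(\gamma)$.

(b) The noise-free output row is almost surely determined by the cell of $\mathbf h$ in an arrangement of $O(M)$ hyperplanes in $\mathbb R^{n+1}$. There are $O(M^{n+1})$ cells. For weak $\mathbf h$, only hyperplanes through the origin matter, and these form $O(M^n)$ cells. So this row has entropy at most $(n+\lambda)\log M+C$, which settles $\gamma=\infty$.

For finite $\gamma$, the event that some $a_i$ is near has probability $O(Ms\ell)=o(1)$. Off this event, let $\bar{\mathbf h}$ be the noise-free row, and let $q_i$ be the point mass at its $i$th entry, mixed with the uniform law as above. On this event, round $\mathbf h$ to precision $s/\sqrt T$ and take $q_i=P_{\bar a_i}$. The additional entropy is $o(\log T)$, and every divergence in (10) is $O(1/T)$. ∎

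### D. The constellation

**Lemma 6.** *For every $\sigma_w\ge0$ and small $\epsilon>0$, some law $\mu$ on at most $C\epsilon^{-n}$ points satisfies $D(\mu)\le C\epsilon^{n+1}\log^{n+2}(1/\epsilon)$. The constant does not depend on $\sigma_w$.*

*Proof.* Let $S_j$ be the Voronoi cells of a maximal $\epsilon$-separated subset of $\mathbb S$. There are $O(\epsilon^{-n})$ cells, each of diameter at most $2\epsilon$ and measure $O(\epsilon^n)$. Choose $x_j\in S_j$ independently and uniformly, and put $\mu=\sum_j\nu(S_j)\delta_{x_j}$. We bound the mean of $D(\mu)$.

By joint convexity of $\mathrm{KL}$, we may condition on the noise vector. So it suffices to treat noise-free ADCs whose thresholds have each been shifted by that ADC's noise value, uniformly in the shifts.

Put $\ell=\log(1/\epsilon)$. Merge the cells into $O(\ell^n)$ groups $U$, each within distance $c_0/\ell$ of a point $x_U\in\mathbb S$, where $c_0$ is a small constant. Fix $\mathbf H$ and consider the sets $A=\{x\in U:\text{the output is }y\}$. Write $p=\nu(A)$. The log-sum inequality gives
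$$\mathrm{KL}(p_{\mu,\mathbf H}\|p_{\mathbf H})\le\sum_A\mu(A)\log\frac{\mu(A)}p .$$
The variable $\mu(A)$ has mean $p$ and variance at most $C\epsilon^np'$. Here $p'\le p$ is the measure of the part of $A$ lying in cells not contained in $A$. By Jensen's inequality under the size-biased law, the term of $A$ has mean at most
$$p\log(1+C\epsilon^np'/p^2).\tag{11}$$

This is always $O(\epsilon^n)$, so the event $\|\mathbf H\|>\ell$, of probability $O(e^{-c\ell^2})$, is negligible. If $p\le\epsilon^{2n}$, then $\log(1+u)\le\sqrt u$ bounds (11) by $C\epsilon^{3n/2}\le C\epsilon^{n+1}$. Otherwise (11) is at most $C\epsilon^np'/(p+\epsilon^{2n})$.

Suppose that $\|\mathbf H\|\le\ell$. Each of the $2N$ real components $a_i(x)$ of $\mathbf Hx$ then varies on $U$ by less than the gap between thresholds. So, up to a null set,
$$A=\{x\in U:e_i(a_i(x)-r_i)>0\text{ for all }i\}$$
for some signs $e_i$ and shifted thresholds $r_i$. For each of the $O(1)$ choices of $(e_i,r_i)_i$, define
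$$G_{\mathbf H}(t)=\nu\{x\in U:\min_ie_i(a_i(x)-r_i)>t\}+\epsilon^{2n}.$$
Take $t=2\epsilon\ell$. A point with margin greater than $t$ has its whole cell in $A$. Hence
$$\frac{p'}{p+\epsilon^{2n}}\le\frac{G_{\mathbf H}(0)-G_{\mathbf H}(t)}{G_{\mathbf H}(0)}\le\log\frac{G_{\mathbf H}(0)}{G_{\mathbf H}(t)}.$$
The right side is nonnegative, so we may average it over all $\mathbf H$.

Collect the signs into $e\in\{\pm1\pm\mathsf j\}^N$, and put $\mathbf H'=\mathbf H-2t\,ex_U^\dagger$. Since $x_U^\dagger x$ is close to $1$ on $U$, replacing $\mathbf H$ by $\mathbf H'$ lowers every margin by at least $t$. Thus $G_{\mathbf H}(t)\ge G_{\mathbf H'}(0)$. The laws of $\mathbf H$ and $\mathbf H'$ are within $O(t)$ in total variation, and $|\log G|=O(\ell)$. Therefore
$$\mathsf E\log\frac{G_{\mathbf H}(0)}{G_{\mathbf H}(t)}\le\mathsf E\log G_{\mathbf H}(0)-\mathsf E\log G_{\mathbf H'}(0)\le C\epsilon\ell^2 .$$
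Summing over the groups bounds the mean of $D(\mu)$ by $C\epsilon^{n+1}\ell^{n+2}$. ∎

### E. The entropy $b_T$

Let $F(\mathbf H,w)$ be the law of $\mathsf Q_c(\mathbf Hx+w)$ for $x\sim\nu$ and a fixed $w\in\mathbb R^{2N}$.

**Lemma 7.** *For almost every $\mathbf H_0$, the function $F$ is smooth near $(\mathbf H_0,0)$. There, each of its coordinates is either identically zero or bounded away from zero.*

*Proof.* For almost every $\mathbf H_0$, any set of at most $2K$ of the real functionals $a_i$ is linearly independent. Indeed, the Gram determinant is a polynomial in $\mathbf H_0$. It is nonzero when the rows contributing both parts are distinct coordinate vectors and the remaining functionals extend these to an independent set.

Call $a_i$ *active* at $x\in\mathbb S$ if $a_i(x)$ is a threshold. Suppose that $x$ and the active gradients are linearly dependent. Then $x$ lies in the span of an independent set of active gradients, so it is the minimum-norm solution of the corresponding equations $a_i(x)=r_i$. Scaling $\mathbf H_0$ by $t$ scales this solution by $1/t$. It therefore has norm one only for a null set of $\mathbf H_0$.

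Outside this null set, near each point of $\mathbb S$, the active functions $a_i(x)+w_i-r_i$ form part of a coordinate system that depends smoothly on $(\mathbf H,w)$. In these coordinates each output region is a fixed orthant or is empty. A finite partition of unity gives both claims. ∎

**Lemma 8.** *If $N\ge K+\sqrt N$, then*
$$b_T/\log T\to NK-K^2/2-N(1-\lambda)\min\{2\gamma,\tfrac12\}.$$

*Proof.* The function $F$ depends on $\mathbf H$ only through $\boldsymbol\Gamma=\mathbf H\mathbf H^\dagger$. This matrix has a locally bounded density on the manifold of rank-$K$ positive semidefinite matrices, which has dimension $d=2NK-K^2$. Parametrize it by the row norms $R_i$ and the correlation matrix $\Omega_{ij}=\Gamma_{ij}/(R_iR_j)$. Work near a generic point with $m$ weak rows. Let $t\in\mathbb R^m$ list their norms, and let $\vartheta$ collect the other $d-m$ parameters.

The function $F_0=F(\mathbf H,0)$ depends only on $\vartheta$. We have $p_{\mathbf H}=\mathsf EF(\mathbf H,sw)$ for a standard Gaussian $w$. Multiply $F(\mathbf H,sw)-F_0$ by a smooth even cutoff in $sw$, equal to one near zero. Lemma 7 and Taylor's theorem then give
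$$p_{\mathbf H}=F_0(\vartheta)+s^2F_1(\vartheta,t,s)+O(e^{-c/s^2}),\tag{12}$$
with $F_1$ smooth. The remainder bound also holds for first derivatives in $\mathbf H$, as one sees by differentiating the Gaussian density and the cutoff.

*Step 1: at $s=0$, the matrix $[\partial_\vartheta F_0,\ \partial_tF_1]$ has rank $d$ almost everywhere.* Let $(\dot\vartheta,\dot t)$ lie in its kernel. For a strong row, the probability that the real ADC input exceeds $\rho$ depends only on $R_i$. At $s=0$ it has a positive derivative in $R_i$. So $\dot R_i=0$ for strong rows.

For $i\ne j$, let $\phi(s)$ be the mean product of the sign of the real or imaginary output of antenna $i$ and the sign of the real output of antenna $j$. Let $u\in(-1,1)$ be the corresponding real or imaginary part of $\Omega_{ij}$. For a standard Gaussian $\zeta\in\mathbb R^{2K}$, the arcsine law gives
$$\mathsf E\,\phi(s/\|\zeta\|)=\frac2\pi\arcsin\frac u{\sqrt{(1+s^2/R_i^2)(1+s^2/R_j^2)}}.$$
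By (12) and boundedness, $|\phi(s)-\phi(0)|\le Cs^2$ for all $s$. Also $\mathsf E\|\zeta\|^{-2}=1/(2K-2)$. Dominated convergence therefore identifies the expansion
$$\phi(s)=\frac2\pi\Big[\arcsin u-s^2\,\frac{(K-1)\,u\,(R_i^{-2}+R_j^{-2})}{\sqrt{1-u^2}}\Big]+o(s^2).$$

Put $e_i=-2(K-1)\dot R_i/R_i^3$ and $\mathbf E=\mathrm{diag}(e_i)$. The kernel condition gives $\dot\Omega_{ij}=(e_i+e_j)\Omega_{ij}$ for $i\ne j$. Since $\dot\Omega_{ii}=0$,
$$\dot{\boldsymbol\Omega}=\mathbf E\boldsymbol\Omega+\boldsymbol\Omega\mathbf E-2\mathbf E.$$
A tangent vector to the rank-$K$ manifold vanishes as a Hermitian form on $\ker\boldsymbol\Omega=\mathrm{diag}(R_i)\ker\boldsymbol\Gamma$. Hence $\mathrm{diag}(e_iR_i^2)$ vanishes as a form on $\ker\boldsymbol\Gamma$.

This kernel is distributed as the column span of an $N\times(N-K)$ complex Gaussian matrix. If its rows are $v_i$, the condition reads $\sum_ie_iR_i^2v_i^\dagger v_i=0$. Rank-one matrices span the space of Hermitian matrices, whose dimension is $(N-K)^2\ge N$. So the $v_i^\dagger v_i$ are almost surely linearly independent. (This is the complex form of the identifiability argument in factor analysis [20].) Thus $\mathbf E=0$, and $(\dot\vartheta,\dot t)=0$.

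*Step 2: $\gamma>0$.* On a small convex chart and for large $T$, Step 1 and (12) give
$$\|p_{\mathbf H}-p_{\mathbf H'}\|\asymp\|\vartheta-\vartheta'\|+s^2\|t-t'\|.$$
By Lemma 7, each coordinate of $p_{\mathbf H}$ is either bounded below or smaller than $1/T$ throughout the chart. Consider the grid with mesh $T^{-1/2}$ in $\vartheta$ and mesh $\min\{1,T^{-1/2}s^{-2}\}$ in $t$. The vector $V$ and the grid cell determine each other up to $O(1)$ possibilities. So, conditionally on any fixed subset of the chart with positive probability, $V$ has entropy
$$\big(d/2-m\min\{2\gamma,\tfrac12\}\big)\log T+O(1).$$
Finitely many disjoint sets of this kind cover all but probability $\xi$. The rest contributes at most $\xi|\mathcal Y|\log(\sqrt T+1)$. Let $\xi\to0$ and use $\mathsf Em=N(1-\lambda)$.

*Step 3: $\gamma=0$.* Now $p_{\mathbf H}$ is positive and real analytic in $\mathbf H$. Apply Step 1 and (12) to the sign bits alone, for which every row is weak. At some point, their law has a differential of rank $d$ for all small positive noise levels. Signs are unchanged when $\mathbf H$ and $s$ are scaled together, so rank $d$ also occurs at the given $s$. By analyticity it occurs almost everywhere. The argument of Step 2 now applies with $m=0$. ∎

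### F. Completion of the proof

*Isotropic inputs.* Apply Lemmas 4(a) and 5(a) when $\gamma<1$. When $\gamma\ge1$, use Lemma 4(b) with $\theta\uparrow1$ for the lower bound. For the upper bound, use Lemma 5(a) if $\gamma=1$ and Lemma 5(b) with $\theta=1$ if $\gamma>1$. In all cases $\mathsf EJ(\mathbf X)=(\omega(\gamma)+o(1))\log T$, and Lemma 1 gives
$$L_{\rm iso}=N\omega(\gamma)\log T-b_T+o(\log T).\tag{13}$$

*Converse.* By (3),
$$L_{\rm opt}+b_T\ge\inf_{\mathbf X}\big[NJ(\mathbf X)+\tfrac T2D(\mu_{\mathbf X})\big]-C.$$
Inputs with $TD(\mu_{\mathbf X})>\log^2T$ make the bracket larger than any fixed multiple of $\log T$. Consider any sequence of the remaining inputs. By Lemma 2, $\bar\mu_{\mathbf X}\to\nu$.

- If $\gamma=0$, Lemma 4(a) applies directly. If $0<\gamma<\gamma_*$, Lemma 2 shows that the sequence is spread at scale $s$, and Lemma 4(a) applies again. In both cases $J\ge(\omega(\gamma)-o(1))\log T$, which matches (13).
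- If $\gamma>\gamma_*$, the sequence is spread at every scale $T^{-\theta}$ with $0<\theta<\gamma_*$. Lemma 4(b) gives $J\ge(\omega_*-o(1))\log T$.

*Achievability for $\gamma>\gamma_*$.* Take $\mu$ from Lemma 6 with $\epsilon=T^{-1/(n+1)}/\log^2T$. It has at most $T^{\gamma_*+o(1)}$ points, and $TD(\mu)=O(1)$. By (4), Lemma 5(b) and the converse,
$$L_{\rm opt}=N\omega_*\log T-b_T+o(\log T).$$

Only $N\ge2$ has been used so far in this subsection, and $b_T$ cancels in $L_{\rm iso}-L_{\rm opt}$. Substituting Lemma 8 gives $\kappa(\gamma)$ and $\kappa_*$. ∎

## Appendix B: Proof of Proposition 2

Here $\widetilde{\mathbf Y}_1$ is a function of $\mathbf H$, and $C_{\rm csi}$ is a positive constant. By (2) and the chain rule, the loss of a pilot-only scheme equals
$$T_1C_{\rm csi}+(T-T_1)\big[D(\mu)+I(x;\mathbf H|y,\widetilde{\mathbf Y}_1)\big].\tag{14}$$

*Upper bound.* Take $\mu$ from Lemma 6 with $\epsilon=T^{-1/(2n+1)}$, and send each constellation point once as a pilot. Then $\widetilde{\mathbf Y}_1$ determines the map $x\mapsto y$ on the constellation, so the mutual information in (14) vanishes. The loss is at most $C\epsilon^{-n}+CT\epsilon^{n+1}\log^{n+2}T$, as claimed.

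*Lower bounds.* Put $\eta=T^{-n/(2n+1)}$ for general $\mu$, and $\eta=T^{-1/2}$ when $\mu=\nu$. Suppose that (14) is $o(1/\eta)$ along a subsequence. Then $T_1\eta\to0$, and the bracket in (14) is $o(1/(\eta T))$.

In the general case $1/(\eta T)=\eta^{(n+1)/n}$, so Lemma 2 shows that $\mu$ is spread at scale $\eta$. The law $\nu$ is spread at every scale. In both cases $D(\mu)\to0$ and
$$I(x;\mathbf H|y,\widetilde{\mathbf Y}_1)=o(\eta).\tag{15}$$
We show that (15) is impossible.

Choose $\mathbf H_0$ as in Lemma 7, with all row norms in $(0,\rho)$. Let $\mathcal B$ be a product of small balls around its rows. On $\mathcal B$ all rows are weak, and $p_{\mathbf H}$ has a fixed support $\mathcal Y_0$, on which it is at least some $c_1>0$. Since $D(\mu)$ is finite, $p_{\mu,\mathbf H}$ is almost surely supported on $\mathcal Y_0$ there.

Put $\Sigma=(\widetilde{\mathbf Y}_1,1\{\mathbf H\in\mathcal B\})$, and let $\mathbf H'$ be a conditionally independent copy of $\mathbf H$ given $\Sigma$. Let $A_y(\mathbf H)$ be the set of inputs with output $y$. Given $(\mathbf H,y)$, the input lies in $A_y(\mathbf H)$. A law supported on a set $A$ has divergence at least $-\log q(A)\ge q(A^c)$ from any law $q$. Since $\Sigma$ is a function of $\mathbf H$ and $\Pr(y|\Sigma)\le1$, we obtain
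$$I(x;\mathbf H|y,\widetilde{\mathbf Y}_1)\ge I(x;\mathbf H|y,\Sigma)\ge\mathsf E\sum_yp_{\mu,\mathbf H}(y)\,\mu\big(A_y(\mathbf H')\setminus A_y(\mathbf H)\big).\tag{16}$$

Restrict to $\mathbf H\in\mathcal B$, which implies $\mathbf H'\in\mathcal B$. By Pinsker's inequality and $D(\mu)\to0$, we have $p_{\mu,\mathbf H}\ge c_1/2$ on $\mathcal Y_0$, outside an event of probability $o(1)$. The sum in (16) is then at least
$$\tfrac{c_1}2\,\mu\{x:\langle g,x\rangle\langle g',x\rangle<0\},\tag{17}$$
where $g$ and $g'$ represent the first rows of $\mathbf H$ and $\mathbf H'$. The set in (17) is symmetric, so $\mu$ may be replaced by $\bar\mu$.

Fix $c_2>0$ such that the event $\{\mathbf H\in\mathcal B,\ c_g\ge c_2\}$ has positive probability, where $c_g$ is the constant of Lemma 3. Write $g'=tg+v$ with $v\perp g$. Since $\mathcal B$ is small, $|t|\le2$. On this event, $\|v\|\ge5\eta/c_2$ implies (9). As in Lemma 4(b), the bound (8) then shows that (17) is at least $c\eta$.

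It remains to bound the probability that $\|v\|<5\eta/c_2$. Given $\Sigma$ with $\mathbf H\in\mathcal B$, the vectors $g$ and $g'$ are independent samples from one cell of the first ball. The cells are cut out by at most $2T_1$ hyperplanes through the origin, so there are $O((T_1+1)^n)$ of them. For each $g$, the set of $g'$ with $\|v\|<5\eta/c_2$ has Gaussian measure $O(\eta^n)$. A cell of measure $q$ thus contributes at most $q\cdot C\eta^n/q$. The total probability is $O((T_1+1)^n\eta^n)=o(1)$.

Hence (16) is at least $c\eta$ for large $T$, which contradicts (15). ∎
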